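\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\wn}{\mathord{\sim}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\gfp}{\mathit{gfp}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ck}{\omega_1^{\mathrm{CK}}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\ap}{\mathcal{A}}
\newcommand{\Sig}{\mathcal{F}_0}

\title{Strong Negation Decides More than Weak Negation in Well-Founded Fuzzy Logic Programs with Computable Connectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strong Negation Decides More than Weak Negation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An extended fuzzy logic program can reject an atom in two ways: by failing to derive it (weak negation), or by deriving its strong negation.
Kettmann, Strass, Heyninck and Spaans have given such programs a paraconsistent well-founded semantics.
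We determine what this semantics can express for finite propositional programs over $[0,1]$ with rational constants, computable connectives and the standard negation.
A value on which the two well-founded bounds agree is always arithmetical: with $k$ weakly negated literals, exactly the $\Sigma^0_{k+1}$-reals occur.
The bounds themselves are much harder.
For a suitable t-norm, detecting a contradiction is $\Pi^1_1$-complete, and the construction of the bounds can take $\ck$ steps, already for three rules over one atom.
A suitable non-involutive negation has the same effect without any connective.
When a number is supplied through facts, weak negation decides exactly the arithmetical sets, and strong negation exactly the hyperarithmetical sets.
Finally, no computable translation into symmetric approximators of computable operators on finite-dimensional cubes keeps true atoms true and enforces the coherence principle, even on programs that have consistent stable models.
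\end{abstract}

\section{Introduction}

Extended logic programs have a weak negation $\wn$, which reports that a derivation fails, and a strong negation $\neg$, which has to be derived~\cite{GL91}.
The well-founded semantics~\cite{VRS91} has been adapted to paraconsistent extended programs~\cite{Sak92} and to normal fuzzy programs~\cite{LS09,KHS25}.
Recently, Kettmann et al.~\cite{KSHS26} obtained both adaptations from a single symmetric approximator, using approximation fixpoint theory (AFT)~\cite{DMT00}.
Their framework admits arbitrary monotone connectives and negations that need not be involutive.
It does not satisfy the \emph{coherence principle}~\cite{ADP95,ADP05}, by which $\neg p$ entails $\wn p$, and they observe that the principle conflicts with their approach when contradictions are present.
One may therefore ask what the generality of the framework costs, and whether coherence can be recovered when there are no contradictions.

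For crisp first-order programs, the expressive power of negation is well understood.
Stratified programs define the arithmetical sets~\cite{AB90}, well-founded models define the $\Pi^1_1$ sets~\cite{Sch95}, and total well-founded models define the hyperarithmetical sets~\cite{BMS95}.
In particular, a set that a consistent program decides by the answers $p$ and $\neg p$ is also decided by some program with the answers $p$ and $\wn p$.
For propositional fuzzy programs, the complexity results we know of concern stable models under {\L}ukasiewicz and G\"odel connectives, and stay within the polynomial hierarchy~\cite{BSVD14,AP15}.

In this paper, we give matching upper and lower bounds for the semantics of Kettmann et al.\ on finite propositional programs over $[0,1]$ with rational constants.
The upper bounds hold for all \emph{effective} signatures (Definition~\ref{def:effective}), which cover all computable connectives together with, for instance, the standard or the G\"odel negation.
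The lower bounds hold for one fixed set of five computable connectives with the standard negation.
\begin{enumerate}
\item The values on which the two well-founded bounds agree are exactly the $\Sigma^0_{k+1}$-reals, where $k$ bounds the number of weakly negated literals (Theorem~\ref{thm:main}).
Stratified programs already produce all of them.
\item Inconsistency of the lower bound is $\Pi^1_1$-complete, and the largest closure ordinal is $\ck$ (Theorem~\ref{thm:three}).
Three rules over one atom suffice.
The connectives can be traded for a non-involutive negation that is computable in polynomial time on the rationals.
\item Weak negation decides exactly the arithmetical sets of inputs, and strong negation exactly the hyperarithmetical ones (Theorem~\ref{thm:main}).
So the equivalence known from crisp programs fails.
\item Coherence cannot be added by a computable, or even hyperarithmetical, translation that keeps true atoms true (Theorem~\ref{thm:coherence}).
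This holds for programs with consistent stable models, and the translation may use any finite number of new atoms, any computable operator and any symmetric approximator.
\end{enumerate}
The reason for the gap is that the interval between the well-founded bounds always contains an arithmetical point, however complicated its ends are.

Section~\ref{sec:background} collects background, and Section~\ref{sec:effective} introduces effective signatures.
Section~\ref{sec:between} constructs the arithmetical point.
Sections~\ref{sec:three} and~\ref{sec:expressive} contain the lower bounds, which Section~\ref{sec:coherence} applies to coherence.
We close with related work and the limits of our results.

\section{Background}
\label{sec:background}

\subsection{Approximation Fixpoint Theory}

Pairs over a complete lattice are compared by \emph{precision}: $(x,y)\leq_p(x',y')$ iff $x\leq x'$ and $y'\leq y$.
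A \emph{symmetric approximator} of an operator $O$ is a map $\ap(x,y)=(\ap_1(x,y),\ap_1(y,x))$ such that $\ap_1$ is monotone in its first and antimonotone in its second argument, and $\ap_1(x,x)=O(x)$.
The map $S(y):=\lfp(\ap_1(\cdot,y))$ is then antimonotone.
The \emph{stable approximator} is $(x,y)\mapsto(S(y),S(x))$, and its $\leq_p$-least fixpoint is the \emph{well-founded fixpoint} of $\ap$~\cite{DMT00}.
Transfinite iteration from the least precise pair reaches this fixpoint.
The first stage at which it does so is the \emph{closure ordinal}.

We will apply this construction to arbitrary antimonotone maps $f$, and call the $\leq_p$-least fixpoint $(a,b)$ of $(x,y)\mapsto(f(y),f(x))$ the \emph{core} of $f$.
Since $f$ is an order-reversing involution on the fixpoints of $f^2$, we have
\[
a=f(b)=\lfp(f^2)\;\leq\;\gfp(f^2)=f(a)=b.
\]
By Tarski's theorem the core is also the least pre-fixpoint, that is,
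\begin{equation}
\label{eq:core}
f(y)\leq x\text{ and }y\leq f(x)\quad\text{imply}\quad a\leq x\text{ and }y\leq b.
\end{equation}

\subsection{Extended Fuzzy Logic Programs}

We use the definitions of Kettmann et al.~\cite{KSHS26} with truth values in $[0,1]$ and constants in $Q:=\Q\cap[0,1]$.
A \emph{signature} consists of finitely many monotone connectives $[0,1]^n\to[0,1]$ and a \emph{negation}, that is, an antimonotone $\nu\colon[0,1]\to[0,1]$ with $\nu(0)=1$ and $\nu(1)=0$.
The \emph{standard} negation is $\nu(x)=1-x$.
Examples of connectives are $x\otimes y=\max(0,x+y-1)$, $x\oplus y=\min(1,x+y)$ and $\avg(x,y)=(x+y)/2$.

A \emph{literal} $\ell$ is an atom $p$ or its strong negation $\neg p$.
A \emph{program} $P$ is a finite set of rules $\ell\gets B$, where $B$ is built by connectives from constants, literals and expressions $\wn\ell'$.
In the last case, $\ell'$ is \emph{weakly negated} in $P$.
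An \emph{interpretation} $I$ maps the literals over the atoms of $P$ to $[0,1]$, and interpretations are ordered pointwise.
We always read $\neg$ as the standard negation, so $I$ is \emph{consistent} iff $I(p)+I(\neg p)\leq1$ for all atoms $p$.

The symmetric approximator $\mathcal{T}_P$ is defined as follows.
The value $\mathcal{T}_P(I,K)_1(\ell)$ is the greatest value of a body of a rule for $\ell$ (and $0$ if there is none), where a literal $\ell'$ evaluates to $I(\ell')$ and $\wn\ell'$ to $\nu(K(\ell'))$.
We write $S_P(K):=\lfp(\mathcal{T}_P(\cdot,K)_1)$.
The fixpoints of $S_P$ are the \emph{stable models} of $P$.
The core $(L_P,U_P)$ of $S_P$ is the well-founded fixpoint, and every stable model lies between these two \emph{bounds}.
If $L_P(\ell)=U_P(\ell)$, we call this number an \emph{exact value} of $P$.

\subsection{Computability}

Let $X\subseteq\N$, and let $X^{(k)}$ be its $k$-th Turing jump.
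A real $x\in[0,1]$ is \emph{$X$-lower} if $\{q\in Q\mid q<x\}$ is computably enumerable (c.e.) in $X$, \emph{$X$-upper} if $\{q\in Q\mid q>x\}$ is, and \emph{$X$-computable} if both are.
These notions apply to tuples componentwise.
An $X$-lower or $X$-upper real is $X'$-computable, uniformly.
The $\emptyset^{(k)}$-lower reals are the \emph{$\Sigma^0_{k+1}$-reals}, and a real is \emph{arithmetical} if it is a $\Sigma^0_{k+1}$-real for some $k$.
A real function is \emph{computable} if an algorithm turns approximations of the arguments into approximations of the value.
Such functions are continuous, and their minima and maxima over compact intervals are computable from the endpoints and the remaining arguments~\cite{Wei00}.

A set is \emph{hyperarithmetical} if it and its complement are $\Pi^1_1$.
The hyperarithmetical sets include the join $\emptyset^{(\omega)}$ of all $\emptyset^{(k)}$, and are closed under finite joins and Turing reductions.
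The least non-computable ordinal is $\ck$.
Let $W_e$ be the $e$-th c.e.\ set of finite sequences over $\N$, and let $\mathcal{C}_e$ be the set of all $g\in\N^\N$ without a prefix in $W_e$.
We use three classical facts~\cite{Spe61,Sac90,Mos09}.
\begin{description}
\item[(F1)] The set $E:=\{e\mid\mathcal{C}_e=\emptyset\}$ is $\Pi^1_1$-complete under many-one reductions, and hence not hyperarithmetical.
\item[(F2)] The least fixpoint of a monotone arithmetical operator on subsets of $\N$ is $\Pi^1_1$. Iteration from $\emptyset$ reaches it by stage $\ck$, and every stage before $\ck$ is hyperarithmetical.
\item[(F3)] There are disjoint $\Pi^1_1$ sets $A,B\subseteq\N$ such that no hyperarithmetical set contains $A$ and is disjoint from $B$.
\end{description}

\section{Effective Extended Fuzzy Logic Programs}
\label{sec:effective}

Questions of computability require some assumption on the truth functions.
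The following one is weak enough to admit discontinuous negations.

\begin{definition}
\label{def:effective}
A signature is \emph{effective} if every connective $f$ is left-continuous (it preserves suprema of ascending sequences of tuples), the relation $r<f(q_1,\dots,q_n)$ on $Q$ is c.e., and the negation $\nu$ is of one of two types:
\begin{enumerate}
\item[(a)] $\nu$ is right-continuous and the relation $r<\nu(q)$ on $Q$ is c.e.;
\item[(b)] $\nu$ is left-continuous and the relation $r>\nu(q)$ on $Q$ is c.e.
\end{enumerate}
\end{definition}

All computable connectives and negations qualify, and the G\"odel negation is of type~(b).
Let $P$ have the weakly negated literals $\ell_1,\dots,\ell_k$, and put $\pi(I):=(I(\ell_1),\dots,I(\ell_k))$.
For $v\in[0,1]^k$, let $M(v)$ be the least model of the $\wn$-free program in which each $\wn\ell_i$ is replaced by $v_i$.
Then $M$ is monotone and, applying $\nu$ componentwise,
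\begin{equation}
\label{eq:factor}
S_P(K)=M(\nu(\pi(K))).
\end{equation}

\begin{lemma}
\label{lem:eval}
Over an effective signature, $M$ maps $X$-lower tuples to $X$-lower interpretations.
A negation of type~(a) maps $X$-upper reals to $X$-lower ones, and a negation of type~(b) maps $X$-lower reals to $X$-upper ones.
All of this holds uniformly in $P$, $X$ and the enumerations.
\end{lemma}
\begin{proof}
By left-continuity, $f(x_1,\dots,x_n)$ is the supremum of all $f(q_1,\dots,q_n)$ with rational $q_j<x_j$ or $q_j=0$.
So connectives preserve $X$-lower reals, as do maxima.
The consequence operator of a $\wn$-free program is left-continuous, whence $M(v)$ is the supremum of its finite iterates and is $X$-lower.
For type~(a) we have $\nu(x)=\sup\{\nu(q)\mid q>x\text{ or }q=1\}$, and for type~(b) we have $\nu(x)=\inf\{\nu(q)\mid q<x\text{ or }q=0\}$.\qed
\end{proof}

This yields a first upper bound by the argument familiar from crisp programs.

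\begin{proposition}
\label{prop:pi11}
For every effective signature, the relations $q<L_P(\ell)$ and $q>U_P(\ell)$ are $\Pi^1_1$ in $(P,\ell,q)$, and so is inconsistency of $L_P$.
The closure ordinal of every program is at most $\ck$.
\end{proposition}
\begin{proof}
For a set $Z$ of quadruples, put $I^Z_P(\ell):=\sup\{q\mid(P,\ell,q,0)\in Z\}$ and $K^Z_P(\ell):=\inf\{q\mid(P,\ell,q,1)\in Z\}$, where $q$ ranges over $Q$, $\sup\emptyset=0$ and $\inf\emptyset=1$.
Define
\[
\Gamma(Z):=\{(P,\ell,q,0)\mid q<S_P(K^Z_P)(\ell)\}\cup\{(P,\ell,q,1)\mid q>S_P(I^Z_P)(\ell)\}.
\]
The operator $\Gamma$ is monotone.
By~\eqref{eq:factor} and Lemma~\ref{lem:eval}, $\Gamma(Z)$ is uniformly c.e.\ in $Z^{(3)}$, so $\Gamma$ is arithmetical.
By induction, its stage $\alpha$ lists, for all $P$, the rationals strictly below the lower and strictly above the upper bounds in the $\alpha$-th iterate of the stable approximator.
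Now apply~(F2).
Finally, $L_P$ is inconsistent iff there are an atom $p$ and $q,q'\in Q$ with $q<L_P(p)$, $q'<L_P(\neg p)$ and $q+q'\geq1$.\qed
\end{proof}

\section{An Arithmetical Interpretation Between the Bounds}
\label{sec:between}

We now search for a point between the bounds without computing either of them.
Let $f\colon[0,1]^k\to[0,1]^k$ be antimonotone and fix a coordinate $i$.
We write points as $x=(\bar x,x_i)$, where $\bar x$ collects the other coordinates.
For $t\in[0,1]$, the \emph{section} $f^{i,t}$ maps $\bar x$ to $f(\bar x,t)$ with coordinate $i$ deleted.
It is antimonotone on $[0,1]^{k-1}$.
Any point within the core of a section lets us compare $t$ with one end of the core of $f$.

\begin{lemma}
\label{lem:section}
Let $(a,b)$ be the core of $f$, let $(a',b')$ be the core of $f^{i,t}$, and let $a'\leq z'\leq b'$.
If $f_i(z',t)\geq t$, then $t\leq b_i$.
If $f_i(z',t)\leq t$, then $t\geq a_i$.
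\end{lemma}
\begin{proof}
Suppose that $f_i(z',t)\geq t>b_i$.
Put $x:=(\bar a\wedge a',a_i)$ and $y:=(\bar b\vee b',t)$.

From $y\geq b$ we get $f(y)\leq a$.
From $y\geq(b',t)$ we get that, outside coordinate $i$, $f(y)$ is at most $f^{i,t}(b')=a'$.
Hence $f(y)\leq x$.

From $x\leq a$ we get $f(x)\geq b$.
Since $a_i\leq b_i<t$, we also have $x\leq(a',t)\leq(z',t)$.
So $f(x)$ is at least $f^{i,t}(a')=b'$ outside coordinate $i$, and $f_i(x)\geq f_i(z',t)\geq t$.
Hence $y\leq f(x)$.

Now~\eqref{eq:core} gives $y\leq b$, which contradicts $t>b_i$.
The second claim is the first one for the map $x\mapsto1-f(1-x)$, whose core is $(1-b,1-a)$.\qed
\end{proof}

Call $f$ \emph{semicomputable} if an algorithm shows, uniformly in $X$, that $f$ maps $X$-computable points to $X$-lower points, or if the same holds with ``upper'' in place of ``lower''.
For such maps, the lemma drives a binary search that costs one jump per dimension.
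The nesting of the searches follows Dang, Qi and Ye~\cite{DQY11}.

\begin{proposition}
\label{prop:search}
Let $f\colon[0,1]^k\to[0,1]^k$ be antimonotone and semicomputable, with core $(a,b)$.
Then there is a $\emptyset^{(k)}$-computable $z$ with $a\leq z\leq b$.
An index of $z$ can be computed from $k$ and the algorithm for $f$.
\end{proposition}
\begin{proof}
We use induction on $k$, where $k=0$ is trivial.
Let $k\geq1$ and fix $i$.
For $t\in Q$, the section $f^{i,t}$ is semicomputable, uniformly in $i$ and $t$.
The induction hypothesis gives an index of a $\emptyset^{(k-1)}$-computable point $z'$ within its core.
The real $s:=f_i(z',t)$ is $\emptyset^{(k-1)}$-lower (or upper), so $\emptyset^{(k)}$ decides whether $s>t$ (or whether $s<t$).
Either answer establishes one of $s\geq t$ and $s\leq t$.
By Lemma~\ref{lem:section}, we thereby learn that $t\leq b_i$ or that $t\geq a_i$.

Start with the interval $[0,1]$, and repeatedly apply this test to the midpoint $t$ of the current interval.
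Keep the right half in the first case and the left half in the second.
The left endpoint stays at most $b_i$, and the right endpoint stays at least $a_i$.
So the intervals shrink to a $\emptyset^{(k)}$-computable $z_i\in[a_i,b_i]$.
Doing this for each $i$ separately yields $z$.\qed
\end{proof}

Only the weakly negated literals contribute to the dimension.

\begin{theorem}
\label{thm:between}
Fix an effective signature, and let $P$ be a program with $k$ weakly negated literals.
There is an interpretation $I_P$ with $L_P\leq I_P\leq U_P$ whose values are $\Sigma^0_{k+1}$-reals, with indices computable from $P$.
\end{theorem}
\begin{proof}
For a negation of type~(a), let $f(y):=\pi(M(\nu(y)))$.
This map is antimonotone, and it is semicomputable by Lemma~\ref{lem:eval}.
Take its core $(a,b)$ and the point $z$ from Proposition~\ref{prop:search}.
By~\eqref{eq:factor}, $S_P(M(\nu(y)))=M(\nu(f(y)))$, so $S_P$ exchanges $M(\nu(a))$ and $M(\nu(b))$.
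With~\eqref{eq:core} we obtain
\[
L_P\leq M(\nu(b))\leq M(\nu(z))\leq M(\nu(a))\leq U_P,
\]
and we put $I_P:=M(\nu(z))$.

For type~(b), use $f(v):=\nu(\pi(M(v)))$ instead, which is again antimonotone and semicomputable.
Now $S_P(M(v))=M(f(v))$, so $S_P$ exchanges $M(a)$ and $M(b)$.
Thus $L_P\leq M(a)\leq M(z)\leq M(b)\leq U_P$, and we put $I_P:=M(z)$.
In both cases, $I_P$ is $\emptyset^{(k)}$-lower by Lemma~\ref{lem:eval}.\qed
\end{proof}

\section{Lower Bounds: Three Rules over One Atom}
\label{sec:three}

We next show that Proposition~\ref{prop:pi11} cannot be improved.
The idea is to lay out a tree on the unit interval, so that the lower bound of an atom traverses it from left to right and stops at the first infinite path.

\subsection{Trees in the Unit Interval}

Let $\rho$ map $(n_0,n_1,\dots)\in\N^\N$ to the real with binary expansion $0.1^{n_0}01^{n_1}0\cdots$.
This is an order isomorphism from the lexicographic order onto $[0,1)$.
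The extensions of a finite sequence $\sigma$ are mapped onto a dyadic interval $[\sigma]$ of the form $[l,r)$.

Let $T_e$ consist of all strictly increasing sequences $(n_0,\dots,n_{m-1})$ such that no prefix of the difference sequence $(n_0,\,n_1-n_0-1,\,\dots,\,n_{m-1}-n_{m-2}-1)$ enters $W_e$ within $m$ steps.
Then $T_e$ is a tree, and membership is decidable in time polynomial in $e+m+\sum_j n_j$.
Taking differences is an order isomorphism from the infinite paths of $T_e$ onto $\mathcal{C}_e$.

Put $c_e:=4^{-e-1}$, so that the intervals $[c_e/2,2c_e)$ partition $(0,1/2)$.
The map $\lambda_e(x):=c_e(1+x)/2$ sends $[0,1)$ onto $[c_e/2,c_e)$.

\begin{definition}
The \emph{blocks} are the following intervals, for all $e\in\N$: the interval $[c_e,3c_e/2)$, and the intervals $\lambda_e([\sigma])$ where $\sigma\notin T_e$ and all proper prefixes of $\sigma$ are in $T_e$.
A point of $[0,1]$ is \emph{free} if it lies in no block.
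\end{definition}

The blocks are pairwise disjoint subsets of $(0,1/2)$.

\begin{lemma}
\label{lem:blocks}
\begin{enumerate}
\item There is a least free point $m_e\geq c_e/2$.
If $e\in E$, then $m_e=3c_e/2$.
Otherwise $m_e=\lambda_e(\rho(g))<c_e$, where $g$ is the leftmost infinite path of $T_e$, and $m_e$ is irrational.
\item Given $x\in Q$, one can in polynomial time decide whether $x$ is free, and otherwise compute its block.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with the second claim.
The point $0$ and all points of $[1/2,1]$ are free.
For any other $x$, compute the $e$ with $x\in[c_e/2,2c_e)$; it is at most linear in the length of $x$.
Only the case $x<c_e$ needs work.
Write $\lambda_e^{-1}(x)$ as a fraction with denominator $d$.
Every tail of its binary expansion represents a number at most $1-1/d$, so every run of ones has length at most $\log_2d$.
Hence the first $\lfloor\log_2d\rfloor+2$ entries of $\rho^{-1}(\lambda_e^{-1}(x))$ are not strictly increasing.
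Testing the prefixes up to this length finds the shortest one outside $T_e$, and with it the block of $x$.
In particular, no rational in $[c_e/2,c_e)$ is free.

For the first claim, note that $\lambda_e(\rho(g))$ is free iff $g$ is an infinite path of $T_e$.
If there is such a path, then there is a leftmost one.
If there is none, then $[c_e/2,3c_e/2)$ is covered by blocks, while $3c_e/2$ is free.\qed
\end{proof}

\subsection{A Negation and a T-Norm}

The blocks determine two functions on $[0,1]$:
\[
G(y):=\begin{cases}(y+r)/2&\text{if $y$ lies in the block }[l,r),\\ y&\text{if $y$ is free,}\end{cases}
\qquad\qquad N(y):=1-G(y).
\]
Thus $G(y)\geq y$, with equality iff $y$ is free.
We also form the ordinal sum of {\L}ukasiewicz t-norms on the reflected blocks:
\[
x\circledast y:=\begin{cases}\max(1-r,\;x+y-(1-l))&\text{if }x,y\in(1-r,1-l]\text{ for a block }[l,r),\\ \min(x,y)&\text{otherwise.}\end{cases}
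\]
This is a continuous t-norm~\cite{KMP00}, and it is $1$-Lipschitz in each argument.
By Lemma~\ref{lem:blocks}, the functions $G$, $N$ and $\circledast$ map rationals to rationals in polynomial time.
In particular, $\circledast$ is computable.
Positive recursion through $\circledast$ reproduces $N$.

\begin{lemma}
\label{lem:tnorm}
For all $y,z\in[0,1]$, we have $\avg(z\circledast z,1-y)\leq z$ iff $N(y)\leq z$.
Moreover, $N$ is a negation of type~(a).
\end{lemma}
\begin{proof}
The first inequality says that $\eta(z)\geq1-y$, where $\eta(z):=2z-z\circledast z$.
On a reflected block $(1-r,1-l]$ we have $\eta(z)=\min(2z-(1-r),1-l)$, and elsewhere $\eta(z)=z$.
So $\eta$ is continuous and monotone, and it maps each reflected block onto itself.
If $y\in[l,r)$, then the least $z$ with $\eta(z)\geq1-y$ solves $2z-(1-r)=1-y$, and so equals $N(y)$.
If $y$ is free, then $\eta(1-y)=1-y$, and $\eta(z)<1-y$ for all $z<1-y$.
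The least such $z$ is again $N(y)$.

Thus $N(y)=\min\{z\mid\eta(z)\geq1-y\}$, which is antimonotone.
If $y_n$ decreases to $y$, then $z:=\sup_nN(y_n)$ satisfies $\eta(z)\geq1-y$, so $z=N(y)$.
Hence $N$ is right-continuous.
Since $0$ and $1$ are free, $N(0)=1$ and $N(1)=0$.\qed
\end{proof}

\begin{example}
Read $\wn$ as $N$ and consider the rule $w\gets\wn w$.
Two steps of the stable approximator move a lower bound $y\leq1/2$ of $w$ to $N(N(y))=G(y)$.
Starting in a block $[l,r)$, the bound reaches $r$ after $\omega$ steps.
If another block starts at $r$, the process resumes.
It also resumes at the limit of an ascending sequence of adjacent blocks, provided that a block starts there.
\end{example}

\begin{theorem}
\label{thm:three}
For $e\in\N$, let
\[
R_e:=\{\,w\gets c_e/2,\quad w\gets B,\quad\neg w\gets1-c_e\,\},
\]
where either $B=\wn w$ and the negation is $N$, or $B=\avg(w\circledast w,\wn w)$ and the negation is the standard one.
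In both cases:
\begin{enumerate}
\item $L_{R_e}$ is inconsistent iff $e\in E$. So inconsistency of the well-founded lower bound is $\Pi^1_1$-complete.
\item For some $e$, the set $\{q\in Q\mid q<L_{R_e}(w)\}$ is Turing equivalent to $E$, and the closure ordinal of $R_e$ is $\ck$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, $S_{R_e}$ acts on the value of $w$ by $S(y)=\max(c_e/2,N(y))$; in the second case, this is Lemma~\ref{lem:tnorm}.
For $y\leq1/2$ we have $G(y)\leq1/2$.
So $S(y)=1-G(y)\geq1/2$ is free, and $S^2(y)=\max(c_e/2,G(y))$.
The fixpoints of $S^2$ in $[0,1/2]$ are therefore the free points in $[c_e/2,1/2]$, and $L_{R_e}(w)=\lfp(S^2)=m_e$.
Since $L_{R_e}(\neg w)=1-c_e$, the lower bound is inconsistent iff $m_e>c_e$.
Lemma~\ref{lem:blocks}, (F1) and Proposition~\ref{prop:pi11} give the first claim.

For the second, we use a standard interleaving of trees (see, e.g.,~\cite[Lemma~2.4]{FSTY23}).
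Split $g\in\N^\N$ into columns $g_0,g_1,\dots$ by the Cantor pairing function, so that each column keeps the order of its positions.
Consider the class of all $g$ such that each $g_j$ is either constantly $1$, or $0$ followed by a member of $\mathcal{C}_j$.
This class is non-empty, and violations of its defining condition can be enumerated as finite prefixes.
So it equals $\mathcal{C}_e$ for some $e$.
Its lexicographically least member satisfies $g_j(0)=1$ iff $j\in E$, because otherwise replacing column $j$ would give a smaller member.

As $m_e$ is irrational, its left cut computes the leftmost path of $T_e$, hence this least member, hence $E$.
Conversely, the cut is $\Pi^1_1$ and so reduces to $E$.
If the closure ordinal were below $\ck$, the cut would be hyperarithmetical by~(F2) and the proof of Proposition~\ref{prop:pi11}.
This contradicts~(F1).\qed
\end{proof}

The first variant isolates the effect of giving up involutivity.
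With an involutive negation and no connectives other than $\min$ and $\max$, all iterates take values among $0$, $1$, the constants of the program and their negations.
The construction then ends after polynomially many steps.

\section{Lower Bounds: What the Two Negations Decide}
\label{sec:expressive}

To compare the two negations, we let a fixed program answer a question about a varying input.

\begin{definition}
Let $P$ be a program with distinguished atoms $\mathit{in}$ and $p$.
For $n\in\N$, let $P[n]:=P\cup\{\mathit{in}\gets c_n,\ \neg\mathit{in}\gets1-c_n\}$, with well-founded fixpoint $(L_n,U_n)$.
The program $P$ \emph{accepts} the set $A:=\{n\mid L_n(p)=1\}$. It
\begin{itemize}
\item \emph{decides $A$ by weak negation} if $U_n(p)=0$ for all $n\notin A$;
\item \emph{decides $A$ by strong negation} if $L_n(\neg p)=1$ for all $n\notin A$, and every $L_n$ is consistent.
\end{itemize}
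\end{definition}

We need one more connective, which simulates oracle computations.
Encode $X\subseteq\N$ by $\code{X}:=\sum_{n\in X}c_n$.
For a binary string $\sigma$ of length $m$, put $a_\sigma:=\sum_{\sigma(n)=1}c_n$ and
\[
\beta_\sigma(y,y'):=\min(y-a_\sigma,\;y'-1+a_\sigma)+4^{-m}/2.
\]
This function is monotone, and $\beta_\sigma(\code X,1-\code X)=4^{-m}/2-|\code X-a_\sigma|$.
The distance $|\code X-a_\sigma|$ is at most $4^{-m}/3$ if $\sigma$ is a prefix of (the characteristic sequence of) $X$, and at least $2\cdot4^{-m}/3$ otherwise.
Hence
\begin{equation}
\label{eq:prefix}
\beta_\sigma(\code X,1-\code X)>0\iff\sigma\text{ is a prefix of }X.
\end{equation}
Let $\xi^X_e$ be the supremum of the elements of $Q$ that the $e$-th oracle machine enumerates with oracle $X$.
These numbers are exactly the $X$-lower reals.
Let $(e_j,\sigma_j,q_j)_{j\in\N}$ computably list all triples such that machine $e_j$ enumerates $q_j$ using only the oracle answers in $\sigma_j$.
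Define
\[
J(x,y,y',z,z'):=x+\sum_{j\in\N}2^{-j-1}\max\bigl(0,\min(q_j-x,\;\beta_{\sigma_j}(y,y'),\;\beta_{0^{e_j}1}(z,z'))\bigr).
\]

\begin{lemma}
\label{lem:J}
$J$ is a computable monotone connective.
For all $X$ and $e$, the least fixpoint of $J(\,\cdot\,,\code X,1-\code X,c_e,1-c_e)$ is $\xi^X_e$.
\end{lemma}
\begin{proof}
The series converges at a computable rate and has a value in $[0,1-x]$.
It is monotone in $y,y',z,z'$ and $1$-Lipschitz in $x$, so $J$ is monotone in all arguments.
Note that $c_e=\code{\{e\}}$.
By~\eqref{eq:prefix}, the $j$-th term is positive at the given arguments iff $q_j>x$, $\sigma_j$ is a prefix of $X$, and $e_j=e$.
So $x$ is a fixpoint iff $x\geq\xi^X_e$.\qed
\end{proof}

Let $\Sig$ be the signature with the connectives $\otimes,\oplus,\avg,\circledast,J$ and the standard negation.
We abbreviate the rule $d\gets J(d,\varphi,\psi,c_e,1-c_e)$ by $d\Leftarrow e[\varphi,\psi]$.

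To evaluate programs, we use a simple observation.
In the least model of a $\wn$-free program, each literal has the least value that satisfies its own rules given the values of the other literals, since otherwise lowering it would give a smaller model.
This applies to every $S_P(K)$, and so to $L_P=S_P(U_P)$ and $U_P=S_P(L_P)$.
We first show that $p$ and $\neg p$ can be controlled independently.

\begin{lemma}
\label{lem:pair}
Let $A$ and $B$ be disjoint $\Pi^1_1$ sets.
There is a program $P$ over $\Sig$ with four weakly negated atoms such that $n\mapsto L_n(p)$ and $n\mapsto L_n(\neg p)$ are the characteristic functions of $A$ and $B$.
Every $P[n]$ has a consistent stable model, and every $L_n$ is consistent.
\end{lemma}
\begin{proof}
By~(F1), there is a computable $\theta$ with $n\in A$ iff $\theta(n)\in E$.
Choose machines $e'$ and $e''$ with $\xi^{\{n\}}_{e'}=c_{\theta(n)}/2$ and $\xi^{\{n\}}_{e''}=1-c_{\theta(n)}$ for all $n$, and take the rules
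\begin{align*}
s&\Leftarrow e'[\mathit{in},\neg\mathit{in}],& w&\gets s,& v&\gets\avg(v\circledast v,\wn w),& p&\gets w\otimes t,\\
t&\Leftarrow e''[\mathit{in},\neg\mathit{in}],& w&\gets\wn v,& && p&\gets p\oplus p.
\end{align*}
Add the corresponding rules for $B$, with fresh copies of $s,t,v,w$ and with $\neg p$ in place of $p$.

Fix $n$, and write $e:=\theta(n)$ and $S:=S_{P[n]}$.
For every $K$, Lemmas~\ref{lem:tnorm} and~\ref{lem:J} show that $S(K)$ assigns
\[
s\mapsto c_e/2,\quad t\mapsto1-c_e,\quad w\mapsto\max(c_e/2,1-K(v)),\quad v\mapsto N(K(w)).
\]
It assigns $1$ to $p$ if $S(K)(w)>c_e$, and $0$ otherwise.
Hence $S^2(K)(w)=\max(c_e/2,G(K(w)))$, and $L_n(w)=m_e$.
By Lemma~\ref{lem:blocks}, $L_n(p)$ is $1$ if $n\in A$ and $0$ otherwise.
The same argument applies to $\neg p$ and $B$.

Now change $L_n$ by giving $v$ the value $1-m_e=N(m_e)$, and do likewise in the copy.
By the formulas above, the result is a fixpoint of $S$.
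It is consistent, because only $\mathit{in}$ and $p$ have rules for their strong negations, and $A\cap B=\emptyset$.
Since $L_n$ lies below this stable model, it is consistent too.\qed
\end{proof}

We can now state the classification.

\begin{theorem}
\label{thm:main}
For programs over $\Sig$ and every $k\geq0$:
\begin{enumerate}
\item The exact values of programs with at most $k$ weakly negated literals are exactly the $\Sigma^0_{k+1}$-reals in $[0,1]$.
\item The sets decided by weak negation with at most $k$ weakly negated literals are exactly the $\Sigma^0_{k+1}$ sets.
\item The sets decided by strong negation are exactly the hyperarithmetical sets.
\item The accepted sets are exactly the $\Pi^1_1$ sets.
\end{enumerate}
No effective signature yields further values or sets in any of the four items.
Stratified programs suffice in items~1 and~2, and four weakly negated atoms suffice in items~3 and~4.
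\end{theorem}
\begin{proof}
We first prove the upper bounds, for any effective signature.
An exact value of $\ell$ equals $I_P(\ell)$ from Theorem~\ref{thm:between}.
A set decided by weak negation equals $\{n\mid I_{P[n]}(p)>1/2\}$, which is c.e.\ in $\emptyset^{(k)}$.
By Proposition~\ref{prop:pi11}, the sets $\{n\mid L_n(p)=1\}$ and $\{n\mid L_n(\neg p)=1\}$ are $\Pi^1_1$.
If $P$ decides by strong negation, they are complementary and thus hyperarithmetical.

For the converse of item~1, fix a machine $u$ with $\xi^X_u=\code{X'}$ for all $X$.
Given a machine $e$ and $k\geq1$, take the stratified program
\[
d_1\Leftarrow u[0,1],\qquad d_{j+1}\Leftarrow u[d_j,\wn d_j]\quad(1\leq j<k),\qquad p\Leftarrow e[d_k,\wn d_k].
\]
For $k=0$, take only $p\Leftarrow e[0,1]$.
By Lemma~\ref{lem:J} and induction on $j$, both bounds give $d_j$ the value $\code{\emptyset^{(j)}}$.
So $p$ has the exact value $\xi_e^X$ with $X=\emptyset^{(k)}$, and every $\Sigma^0_{k+1}$-real arises in this way.

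For item~2, replace $[0,1]$ by $[\mathit{in},\neg\mathit{in}]$ in these rules.
On input $n$, the exact value of $p$ is then $\xi_e^X$ with $X=\{n\}^{(k)}$.
This oracle computes both $n$ and $\emptyset^{(k)}$, uniformly.
So for a $\Sigma^0_{k+1}$ set $A$, we can choose $e$ to enumerate $1$ if $n\in A$, and nothing otherwise.

Items~3 and~4 follow from Lemma~\ref{lem:pair} with $B=\N\setminus A$ and $B=\emptyset$, respectively.\qed
\end{proof}

\section{Consequences for the Coherence Principle}
\label{sec:coherence}

Coherence would turn every decision by strong negation into a decision by weak negation.
By Theorem~\ref{thm:main}, rewriting the program cannot achieve this in general.
One might try to change the operator or the approximator instead, for example by passing to the ultimate approximator~\cite{DMT04}.
However, an arithmetical point between the bounds still exists.

\begin{proposition}
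\label{prop:any}
Let $O\colon[0,1]^m\to[0,1]^m$ be computable.
There is a $\emptyset^{(m)}$-computable point that lies between the well-founded bounds of every symmetric approximator of $O$.
Its index can be computed from $m$ and an index of $O$.
\end{proposition}
\begin{proof}
We use the tight decomposition function of Yang and Ozay~\cite{YO19}.
For continuous $g\colon[0,1]\to[0,1]$, let $\mathrm{opt}^{x,y}_u\,g(u)$ be the minimum of $g$ on $[x,y]$ if $x\leq y$, and its maximum on $[y,x]$ otherwise.
This is monotone in $x$ and $g$, and antimonotone in $y$.
It preserves computability, as it equals
\[
\min_{u\in[x\wedge y,\,y]}g(u)+\max_{u\in[y,\,x\vee y]}g(u)-g(y).
\]
Define $h_j(x,y):=\mathrm{opt}^{x_1,y_1}_{u_1}\cdots\,\mathrm{opt}^{x_m,y_m}_{u_m}\,O_j(u_1,\dots,u_m)$ for $1\leq j\leq m$.
Then $h$ is computable, monotone in $x$ and antimonotone in $y$.
The map $f(y):=\lfp(h(\cdot,y))$ is antimonotone.
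It is semicomputable, since $f(y)$ is the supremum of the finite iterates of $h(\cdot,y)$.
Let $(a,b)$ be its core.
By Proposition~\ref{prop:search}, it suffices to show that the well-founded fixpoint of any symmetric approximator $\ap$ of $O$ is $\leq_p(a,b)$.

For $x\leq y$, the tuples $h(x,y)$ and $h(y,x)$ are the componentwise minimum and maximum of $O$ on the box $[x,y]$.
Since $\ap_1(x,y)\leq O(u)\leq\ap_1(y,x)$ on this box,
\begin{equation}
\label{eq:tight}
\ap_1(x,y)\leq h(x,y)\quad\text{and}\quad h(y,x)\leq\ap_1(y,x)\qquad\text{whenever }x\leq y.
\end{equation}
Let $(x^\alpha,y^\alpha)$ be the iterates of the stable approximator of $\ap$.
We show $x^\alpha\leq a$ and $b\leq y^\alpha$ by induction, where only successor steps need an argument.
First,
\[
\ap_1(a,y^\alpha)\leq\ap_1(a,b)\leq h(a,b)=a,
\]
so $x^{\alpha+1}=\lfp(\ap_1(\cdot,y^\alpha))\leq a$.
Second, $x^\alpha\leq y^{\alpha+1}$, since the well-founded bounds of $\ap$ lie between these points.
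Thus~\eqref{eq:tight} gives
\[
h(y^{\alpha+1},a)\leq h(y^{\alpha+1},x^\alpha)\leq\ap_1(y^{\alpha+1},x^\alpha)=y^{\alpha+1},
\]
so $b=\lfp(h(\cdot,a))\leq y^{\alpha+1}$.\qed
\end{proof}

This lets us rule out translations in a broad sense, even if they achieve coherence only approximately.

\begin{definition}
A \emph{translation} is of one of two kinds.
Either it assigns to each $n\in\N$ a program over a fixed effective signature, with an atom $p$.
Or it assigns to each $n$ a dimension $m$, an index of a computable operator on $[0,1]^m$, a coordinate $p$, and a symmetric approximator of this operator.
It is \emph{hyperarithmetical} if the assignment of all these data, apart from the approximator, is.
Let $[x_n,y_n]$ be the resulting well-founded interval of $p$.
The translation \emph{makes $P$ coherent} if, for all $n$,
\[
L_n(p)=1\implies x_n>1/2\qquad\text{and}\qquad L_n(\neg p)=1\implies y_n\leq1/2,
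\]
where $L_n$ is the well-founded lower bound of $P[n]$.
\end{definition}

\begin{theorem}
\label{thm:coherence}
There is a program $P$ over $\Sig$ such that every $P[n]$ has a consistent stable model, and no hyperarithmetical translation makes $P$ coherent.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:pair} to the sets $A$ and $B$ from~(F3), and suppose that such a translation exists.
Theorem~\ref{thm:between} or Proposition~\ref{prop:any} provides reals $z_n\in[x_n,y_n]$.
From the data assigned to $n$, we can compute a number $k$ and an index of $z_n$ as a $\emptyset^{(k)}$-lower real.
Hence $Z:=\{n\mid z_n>1/2\}$ is computable from $\emptyset^{(\omega)}$ and the assignment, and so is hyperarithmetical.
For $n\in A$ we have $z_n\geq x_n>1/2$, and for $n\in B$ we have $z_n\leq y_n\leq1/2$.
Thus $Z$ contains $A$ and is disjoint from $B$, contradicting~(F3).\qed
\end{proof}

\section{Discussion}

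The closest classifications are those for crisp first-order programs.
Item~4 of Theorem~\ref{thm:main} parallels Schlipf's result~\cite{Sch95}, and the stratified programs in its proof gain one jump per stratum, as do those of Apt and Blair~\cite{AB90}.
The theorem of Blair, Marek and Schlipf~\cite{BMS95} on total well-founded models has no such parallel.
A finite-dimensional cube leaves room for inductions of length $\ck$, but it also permits binary search, and this keeps exact values arithmetical.

On finite grids, a similar contrast is known.
Dang, Qi and Ye~\cite{DQY11} find some fixpoint of a monotone map by nested binary search, whereas Etessami et al.~\cite{EPRY20} show that finding the least one is NP-hard already in one dimension.
Sections~\ref{sec:between} and~\ref{sec:three} carry these two ideas over to the reals.
Applied directly to the stable approximator, the search would run over $2k$ coordinates.
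Lemma~\ref{lem:section} asks only for a point within the core, which reduces this number to $k$ and makes the bound tight.

Our assumptions cannot simply be dropped.
The monotone function $G$ is right-continuous and computable in polynomial time on the rationals.
If we admit it as a connective, then the $\wn$-free program $\{w\gets c_e/2,\ w\gets G(w)\}$ has the exact value $m_e$, which need not be hyperarithmetical.
So Theorem~\ref{thm:between} needs left-continuity or some substitute for it.
As stated, it does not cover the threshold connectives with which Kettmann et al.~\cite{KSHS26} translate annotated programs.
Theorem~\ref{thm:coherence}, in turn, concerns semantics that read both bounds of $p$ from the well-founded fixpoint of a symmetric approximator.
It does not exclude capping the upper bound of $p$ afterwards, computing the two bounds with different operators~\cite{ADP95}, or reading them from different atoms.
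It shows that some departure from the symmetric setting is needed even when no contradiction arises.

Finally, $\circledast$, $N$ and $J$ were built for the purpose, and we claim no lower bounds for programs that use only the {\L}ukasiewicz, product and G\"odel connectives.
We also leave open which individual reals occur as lower bounds that are not exact.
In particular, we do not know whether $L_P(p)+L_P(\neg p)=1$ forces $L_P(p)$ to be arithmetical.

\end{document}
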